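# PROXIMAL SUBGRADIENTS IN REFLEXIVE SPACES: A CONDITION WEAKER THAN THE KADEC PROPERTY

Claude

*Autonomous unpublished manuscript*

Rockafellar's formula, which recovers Clarke subgradients from nearest points of the epigraph, is known in reflexive Banach spaces with a smooth Kadec norm. It is proved here for every reflexive space whose dual sphere contains no "obstruction," a set that is locally of infinite Hausdorff dimension and fails a relative Kadec property at each of its points. This covers all reflexive norms for which the Kadec property fails only at a set of functionals of finite Hausdorff dimension. It also covers all closed subspaces of finite max-norm products of reflexive Kadec spaces. An example shows that a countable union of finite-dimensional exceptional sets cannot in general be allowed.

**1. Introduction.** Let $C$ be a nonempty closed set in a real Banach space $X$, with distance function $d_C$. A functional $\eta\in X^*$ is a *Fréchet normal* to $C$ at $z\in C$, written $\eta\in\hat N_C(z)$, if $\langle\eta,c-z\rangle\le o(\|c-z\|)$ for $c\in C$. We call $\eta$ a *proximal normal* if in addition some $x\notin C$ satisfies

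$$\|x-z\|=d_C(x),\qquad \langle\eta,x-z\rangle=\|\eta\|\,\|x-z\|.\tag{1}$$

For a Fréchet differentiable norm, (1) already implies $\eta\in\hat N_C(z)$, and the definition is the usual one.

Give $X\times\mathbb R$ the norm $(\|u\|^2+\alpha^2)^{1/2}$, and let $p:X\to[-\infty,\infty]$ be lower semicontinuous. At a point $u$ where $p$ is finite, $y$ is a *proximal subgradient* if $(y,-1)$ is a proximal normal to the epigraph at $(u,p(u))$. The Fréchet subdifferential $\hat\partial p(u)$ is obtained from Fréchet normals in the same way. So is Clarke's subdifferential $\partial p(u)$ from the normal cone $N_C$, the polar of Clarke's tangent cone. For Euclidean $X$, Rockafellar [1, Theorem 1], building on Clarke [2], proved that

$$\partial p(\bar u)=\operatorname{cl}\operatorname{co}[Y+Y_0],\tag{2}$$

where $Y$ consists of limits of nearby proximal subgradients and $Y_0$ of rescaled limits.

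The proximal normal and subgradient formulas were carried to infinite dimensions by Borwein and Strojwas [3], Loewen [4], and Borwein and Giles [5]. The widest setting reached with true nearest points is that of a reflexive space whose norm is smooth and *Kadec*, meaning that weak and norm convergence of sequences agree on the unit sphere. The extensions to other spaces by Treiman [6], Ioffe [7], Mordukhovich and Shao [8] and Ivanov [9] use approximate, Fréchet or smooth subgradients instead. Renorming does not settle the matter for a given norm, because it changes the nearest points.

The Kadec property enters through Lau's theorem [10] that the points having a nearest point in $C$ are dense. Konjagin [11] showed that this density fails for some $C$ whenever the norm is not Kadec, and the reflexive smooth Kadec spaces are described in [5] as the most general class for formulas of this kind. A formula at points *of* $C$, however, may need much less than density off $C$. Borwein and Fitzpatrick [12] gave an example of a non-Kadec reflexive space in which nearest points are dense in the boundary of every closed set. They asked whether all reflexive spaces behave in this way; see also [13, Question 1].

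Our aim is to prove (2) under a hypothesis much weaker than the Kadec property (Theorem 1). The passage from Fréchet to Clarke subgradients is taken from [8]. The new ingredient is Theorem 2, valid for every reflexive norm: a Fréchet normal is a norm limit of proximal normals unless the dual sphere contains obstructions arbitrarily near its direction. No smoothness is assumed, but that is mainly a consequence of our definition of proximal normal. The difficulty lies in producing nearest points when minimizing sequences need not have convergent subsequences.

Two arguments do this in §4, after preparations in §3. The first replaces a ball by a smaller convex set which the normals to $C$ cannot distinguish from it. It rests on a mean value inequality of Clarke–Ledyaev type [14], [15], and is suggested by the theory of Barron and Jensen [16] for convex Hamiltonians. The second adds line segments to $C$, and shows that the absence of nearest points forces the set of normals to have infinite dimension.

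In §5 the hypothesis is verified for max-norm products and their subspaces, and for the non-Kadec renormings of $\ell_2$ due to James and Bynum. In §6 we show that it cannot simply be dropped. We do not claim that it is necessary. Reflexivity is necessary by James's theorem, since a linear functional that does not attain its norm has no proximal subgradient.

**2. Subgradient formula.** From now on $X$ is reflexive, $B$ is its closed unit ball, and $S^*$ is the unit sphere of $X^*$. Topological terms refer to the norm unless stated otherwise. For nonempty $V\subset S^*$, define the seminorm

$$|v|_V=\sup\{|\langle\zeta,v\rangle| : \zeta\in V\}.$$

A *norming selection* on $V$ is a map $\sigma:V\to B$ with $\langle\zeta,\sigma(\zeta)\rangle=1$ for all $\zeta\in V$.

Let $Q\subset S^*$. We call $\eta\in Q$ a *Kadec point* of $Q$ if there are a neighborhood $V$ of $\eta$ relative to $Q$ and a norming selection $\sigma$ on $V$ such that

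$$\zeta_k\in V,\ \zeta_k\to\eta\quad\Longrightarrow\quad\{\sigma(\zeta_k)\}\text{ has a }|\cdot|_V\text{-Cauchy subsequence}.\tag{3}$$

This asks less than the Kadec property in three ways. Only functionals in $Q$ are tested, their norming vectors may be chosen, and convergence is measured only by functionals in $Q$.

An *obstruction* is a nonempty set $Q\subset S^*$ which has no Kadec point, and all of whose nonempty relatively open subsets have infinite Hausdorff dimension. (Nonseparable sets have infinite dimension.) If there is no such set, we say that $X$ *has no obstruction*.

THEOREM 1. *Let $X$ be a reflexive Banach space with no obstruction, and let $p:X\to[-\infty,\infty]$ be lower semicontinuous.*

(a) *If $p(u)$ is finite and $y\in\hat\partial p(u)$, there are proximal subgradients $y^k$ at points $u^k$ such that $u^k\to u$, $p(u^k)\to p(u)$ and $\|y^k-y\|\to0$.*

(b) *Let $p(\bar u)$ be finite. Consider all sequences of proximal subgradients $y^k$ at points $u^k\to\bar u$ with $p(u^k)\to p(\bar u)$. Let $Y$ be the set of weak limits of such sequences, and $Y_0$ the set of weak limits of sequences $\lambda_ky^k$ with $\lambda_k\downarrow0$. Then $Y$ and $Y_0$ are the limiting and singular subdifferentials of $p$ at $\bar u$, and*

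$$\partial p(\bar u)=\operatorname{cl}\operatorname{co}[Y+Y_0].$$

COROLLARY. *If in addition $p$ is Lipschitz near $\bar u$, then $Y\ne\emptyset$ and $\partial p(\bar u)=\operatorname{cl}\operatorname{co}Y$.*

The corollary holds because in that case $\partial p(\bar u)\neq\emptyset$ and the sequences $y^k$ are bounded. The further assertions in [1] on the closedness and nontriviality of $Y$ and $Y_0$ are finite-dimensional in nature and are not made here.

Theorem 1 will be derived from the following alternative.

THEOREM 2. *Let $C$ be a closed set in any reflexive Banach space, and let $\eta\in\hat N_C(z)$ with $\|\eta\|=1$. Then there are proximal normals $\eta_k$ to $C$ at points $z_k$ with $z_k\to z$ and $\|\eta_k-\eta\|\to0$, or else every neighborhood of $\eta$ contains an obstruction.*

COROLLARY. *Let $X$ be reflexive with no obstruction, and let $C\subset X$ be closed. Then the points of $C$ that are nearest to some point outside $C$ are dense in the boundary of $C$. At each boundary point $z$, the cone $N_C(z)$ is the closed convex hull of the weak limits of sequences of proximal normals at points tending to $z$.*

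We use the following results of Mordukhovich and Shao [8], as presented in [17, Corollary 2.21 and Theorems 2.34, 2.35, 2.38, 3.57]. They hold in every reflexive space.

* The points having a nonzero Fréchet normal are dense in the boundary of a closed set $C$.
* $N_C(z)$ is the closed convex hull of the weak limits of sequences $\eta_k\in\hat N_C(z_k)$ with $z_k\to z$.
* Theorem 1(b) is true with "Fréchet subgradients" in place of "proximal subgradients."

The last corollary is immediate from Theorem 2 and the first two facts. Theorem 2 itself is proved in §4.

PROOF OF THEOREM 1. We first check that $X\times\mathbb R$ has no obstruction. Suppose $Q$ is one. A nonempty relatively open subset of an obstruction is again an obstruction, so we may assume $(0,\pm1)\notin Q$. Put $\Pi(y,\alpha)=y/\|y\|$ and $Q'=\Pi(Q)$.

Let $V'$ be nonempty and relatively open in $Q'$. Then $V=Q\cap\Pi^{-1}(V')$ is nonempty and relatively open in $Q$. It lies in the image of $V'\times[-\pi/2,\pi/2]$ under the Lipschitz map $(\zeta,\theta)\mapsto(\zeta\cos\theta,\sin\theta)$. Hence $\dim V\le\dim V'+1$, and $V'$ has infinite dimension.

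If (3) held at a point of $V'$ for a selection $\sigma$, it would hold at the corresponding points of $V$ for the norming selection

$$(y,\alpha)\mapsto\big(\|y\|\,\sigma(y/\|y\|),\ \alpha\big),$$

because $|(v,\beta)|_V\le|v|_{V'}+|\beta|$. So $Q'$ has no Kadec point. It is therefore an obstruction for $X$, contrary to hypothesis.

Now let $y\in\hat\partial p(u)$. Theorem 2, applied to the epigraph, gives after rescaling proximal normals $(y^k,-1)\to(y,-1)$ at points $(u^k,\alpha_k)\to(u,p(u))$. Since $(y^k,-1)$ is a Fréchet normal, the epigraph contains no segment running vertically down from $(u^k,\alpha_k)$. Thus $\alpha_k=p(u^k)$, which proves (a).

Every proximal subgradient is a Fréchet subgradient. Conversely, by (a), the $k$th term of a sequence of Fréchet subgradients can be replaced by a proximal subgradient while changing $u^k$, $p(u^k)$ and $y^k$ by less than $1/k$. Both kinds of subgradient therefore give the same $Y$ and $Y_0$, and (b) follows from the third fact above. ∎

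**3. Localization of the distance function.** Ekeland's principle and the fuzzy sum rule [17, Theorems 2.26 and 2.33] give the following standard statement in any reflexive space.

(V) *Let $A$ be closed and nonempty, let $g,h$ be Lipschitz, and let $z_k\in A$ satisfy $(g+h)(z_k)\to\inf_A(g+h)>-\infty$. Then there are*

$$\nu_k\in\hat N_A(z_k^0),\qquad\zeta_k\in\hat\partial g(z_k^1),\qquad\xi_k\in\hat\partial h(z_k^2)$$

*such that $\|z_k^i-z_k\|\to0$ for $i=0,1,2$ and $\|\nu_k+\zeta_k+\xi_k\|\to0$.*

Suppose $x\notin C$, $r=d_C(x)$ and $\eta\in\hat\partial d_C(x)$. There is a nondecreasing function $\omega\ge0$, with $\omega(t)\to0$ as $t\downarrow0$, such that

$$d_C(x+h)\ge r+\langle\eta,h\rangle-\|h\|\,\omega(\|h\|)\quad\text{for all }h.$$

For $z\in C$ one has $d_C(x+z-a)\le\|x-a\|$. Hence

$$\langle\eta,a-z\rangle\ge r-\|x-a\|-\|a-z\|\,\omega(\|a-z\|)\qquad(a\in X,\ z\in C).\tag{4}$$

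The first two lemmas are essentially known, and we prove them in the forms needed. For the first, compare [7] and [12].

LEMMA 1. (a) *If $x\notin C$ and $\eta\in\hat\partial d_C(x)$, then $\|\eta\|=1$, and $\eta$ is a proximal normal at every point of $C$ nearest to $x$.*

(b) *If $\eta\in\hat N_C(z)$ and $\|\eta\|=1$, there are $x_k\notin C$ and $\eta_k\in\hat\partial d_C(x_k)$ with $x_k\to z$ and $\eta_k\to\eta$.*

PROOF. (a) Since $d_C$ is 1-Lipschitz, $\|\eta\|\le1$. Take $z_k\in C$ with $\|x-z_k\|\to r$, and use (4) with $z=z_k$ and $a=z_k+t(x-z_k)$. Letting $k\to\infty$ and then $t\downarrow0$ gives $\langle\eta,x-z_k\rangle\to r$. Thus $\|\eta\|=1$, and (1) holds at any nearest point. When $a$ is a nearest point, (4) says that $\eta\in\hat N_C(a)$.

(b) Assume $z=0$, and choose a unit vector $w$ with $\langle\eta,w\rangle=1$. In computing $d_C(x)$, only points $c\in C$ with $\|c\|\le2\|x\|$ matter, and $\|x-c\|\ge\langle\eta,x-c\rangle$. So $g=d_C-\eta$ satisfies $g(x)\ge-o(\|x\|)$.

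Fix $\delta\in(0,1)$. For all small $t>0$ we have $g\ge-\delta t/8$ on $A=tw+(t/2)B$. In particular $d_C>0$ on $A$. Since $g(tw)\le0$, a minimizing sequence for $g+\delta\|\cdot-tw\|$ on $A$ eventually lies in $tw+(t/4)B$. The normals to $A$ in (V) then vanish, and we obtain $x\in A$ and $\zeta\in\hat\partial d_C(x)$ with $\|\zeta-\eta\|\le2\delta$. ∎

The next lemma is a Lipschitz version of the two-set mean value inequality of Hamamdjiev and Ivanov [15].

LEMMA 2. *Let $\varphi$ be Lipschitz on an open ball $U$, and let $A_0,A_1$ be nonempty convex subsets of a smaller concentric ball. Then*

$$\inf_{A_1}\varphi-\inf_{A_0}\varphi\le\sup\Big\{\inf_{A_1}\zeta-\inf_{A_0}\zeta:\ \zeta\in\hat\partial\varphi(a),\ a\in U\Big\}.$$

PROOF. Extend $\varphi$ to a Lipschitz function on $X$, and let $\mu$ be less than the left side. Let $G$ be the closed convex hull of $(\{0\}\times A_0)\cup(\{1\}\times A_1)$. Take a minimizing sequence for $\varphi(a)-\mu s$ over $(s,a)\in G$ whose first components converge to some $\bar s$. If $\bar s=1$, the infimum would be at least $\inf_{A_1}\varphi-\mu>\inf_{A_0}\varphi$, which is impossible. So $\bar s<1$.

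By (V), there are points $(s_k,a_k)\in G$ with $s_k\to\bar s$, and Fréchet subgradients $\zeta_k$ of $\varphi$ at points of $U$, such that $(\mu,-\zeta_k)$ is within $o(1)$ of a normal to $G$ at $(s_k,a_k)$. As $G$ is convex and bounded, testing against $\{1\}\times A_1$ gives

$$\mu(1-s_k)\le\inf_{A_1}\zeta_k-\langle\zeta_k,a_k\rangle+o(1).$$

Membership in $G$ gives $\langle\zeta_k,a_k\rangle\ge(1-s_k)\inf_{A_0}\zeta_k+s_k\inf_{A_1}\zeta_k$. Combine these inequalities and divide by $1-s_k$. The supremum in the lemma is then seen to be at least $\mu$. ∎

A *window* is a triple $(C,O,W)$, where $C\subset X$ is nonempty and closed, and $O\subset X$ and $W\subset X^*$ are open. With it we associate

$$\Gamma=\{(x,\zeta): x\notin C,\ \zeta\in\hat\partial d_C(x)\cap W,\ x+RB\subset O\text{ for some }R>d_C(x)\},$$

$$Q=\{\zeta:(x,\zeta)\in\Gamma\text{ for some }x\}.$$

Lemma 1 shows that $Q\subset S^*$ and that

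$$z\in C\cap O,\quad 0\ne\nu\in\hat N_C(z),\quad\nu/\|\nu\|\in W\quad\Longrightarrow\quad\nu/\|\nu\|\in\operatorname{cl}Q.\tag{5}$$

Fix $(x,\eta)\in\Gamma$, with $r$ and $\omega$ as in (4). Put $D=x+rB$, so that $\inf_Dd_C=0$. We construct a substitute for $d_C$ near $D$ whose subgradients come only from the part of $Q$ near $\eta$.

Let $\varepsilon\in(0,1/4]$ be so small that $W$ contains the closed ball of radius $5\varepsilon$ about $\eta$. Put

$$Q_\varepsilon=\{\zeta\in Q:\|\zeta-\eta\|<5\varepsilon\},\qquad P_\varepsilon=\operatorname{cl}\{t\zeta:0\le t\le2,\ \zeta\in Q_\varepsilon\}.$$

Choose $\rho>0$ with $\omega(2\rho)\le\varepsilon/2$ and $x+(r+2\rho)B\subset O$. Let $\kappa=\varepsilon\rho/8$, and let $U$ be the open ball of radius $r+\kappa$ about $x$. Define

$$\psi(h)=\langle\eta,h\rangle+\varepsilon\|h\|,$$

$$\varphi(a)=\min\Big\{\kappa,\ \inf\{\psi(a-z):z\in C,\ \|a-z\|\le\rho\}\Big\}\qquad(a\in U),\tag{6}$$

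with $\inf\emptyset=\infty$. The points $z$ occurring in (6) will be called *admissible* for $a$. By (4) they satisfy

$$\psi(a-z)\ge r-\|x-a\|+(\varepsilon/2)\|a-z\|.\tag{7}$$

Consequently $\varphi$ is finite, and for $a\in U$ and admissible $z$,

$$\psi(a-z)<\kappa\quad\Longrightarrow\quad\|a-z\|<\rho/2.\tag{8}$$

LEMMA 3. *The function $\varphi$ is 2-Lipschitz on $U$ and has the following properties:*

(a) $\min\{\kappa,(\varepsilon/2)d_C\}\le\varphi\le2d_C$ *on $D$;*

(b) $\hat\partial\varphi(a)\subset P_\varepsilon$ *for every $a\in U$;*

(c) $\varphi(a+h)\ge\langle\eta,h\rangle-2\|h\|\,\omega(2\|h\|)$ *whenever $a\in D$ and $\|h\|<\kappa$.*

PROOF. Let $a,a+h\in U$ with $\varphi(a)<\kappa$ and $\|h\|\le\rho/2$. By (8), the nearly minimizing points for $a$ are admissible for $a+h$. Since $\psi$ is subadditive,

$$\varphi(a+h)\le\varphi(a)+\psi(h).\tag{9}$$

Hence $\varphi(a+h)\le\varphi(a)+2\|h\|$, and this is trivially true when $\varphi(a)=\kappa$. The Lipschitz bound follows because $U$ is convex.

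(a) The lower bound comes from (7). The upper bound comes from $\psi\le2\|\cdot\|$ when $d_C(a)<\rho$, and from $\varphi\le\kappa$ otherwise.

(b) Let $\zeta\in\hat\partial\varphi(a)$. If $\varphi(a)=\kappa$, then $a$ maximizes $\varphi$, so $\zeta=0\in P_\varepsilon$. Suppose $\varphi(a)<\kappa$. Then (9) gives $\zeta\le\psi$, that is, $\|\zeta-\eta\|\le\varepsilon$.

Fix $\gamma\in(0,\varepsilon/3)$. Choose $t\in(0,\rho/2)$ such that $a+tB\subset U$ and

$$\varphi(a+h)\ge\varphi(a)+\langle\zeta,h\rangle-\gamma\|h\|\qquad(\|h\|\le t).$$

Choose $z_0$ admissible for $a$ with $\psi(a-z_0)<\varphi(a)+\gamma t/2$. Each $z\in A=C\cap(z_0+tB)$ is admissible for $a+z-z_0$, so $\varphi(a+z-z_0)\le\psi(a-z_0)$. It follows that

$$-\langle\zeta,z-z_0\rangle+2\gamma\|z-z_0\|>\gamma(\|z-z_0\|-t/2)\qquad(z\in A).$$

The left side vanishes at $z_0$, so its minimizing sequences on $A$ eventually lie in $z_0+(3t/4)B$. By (V) there are $z\in C$ with $\|z-z_0\|<t$ and $\nu\in\hat N_C(z)$ with $\|\nu-\zeta\|\le3\gamma$.

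Here $\|z-x\|<r+\kappa+3\rho/2$, so $z\in O$. Also $\|\nu-\eta\|\le2\varepsilon$, whence $0<\|\nu\|\le2$ and $\nu/\|\nu\|$ is within $4\varepsilon$ of $\eta$. Now (5) gives $\nu\in P_\varepsilon$. Letting $\gamma\downarrow0$, we get $\zeta\in P_\varepsilon$.

(c) Let $z$ be admissible for $a+h$, and put $h'=a+h-z$. Since $a\in D$, (4) yields

$$\psi(h')\ge\langle\eta,h\rangle+\varepsilon\|h'\|-\|h'-h\|\,\omega(\|h'-h\|).$$

The subtracted term is at most $\varepsilon\|h'\|$ if $\|h\|\le\|h'\|$, and at most $2\|h\|\,\omega(2\|h\|)$ otherwise. As $\kappa>\langle\eta,h\rangle$, the truncation in (6) does not affect the bound. ∎

**4. Existence of nearest points.** The two propositions of this section correspond to the two requirements on an obstruction.

PROPOSITION 1. *Let $(C,O,W)$ be a window and $(x,\eta)\in\Gamma$. If $\eta$ is a Kadec point of $Q$, then $x$ has a nearest point in $C$.*

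PROOF. Take $V$ and $\sigma$ as in (3). Choose $\varepsilon_k\downarrow0$, with $\varepsilon_1$ small enough for the construction (6) and for $Q_{\varepsilon_1}\subset V$. Let $\varphi_k$ be the function (6) for $\varepsilon_k$, and put

$$K_k=\operatorname{co}\sigma(Q_{\varepsilon_k})\subset B.$$

The identity $\sup_{K_k}\zeta=\|\zeta\|$ holds on $Q_{\varepsilon_k}$. By homogeneity and continuity it holds on $P_{\varepsilon_k}$. So by Lemma 3(b), every Fréchet subgradient of $\varphi_k$ has the same infimum over $x-rK_k$ as over $D$. Lemmas 2 and 3(a) give

$$\inf_{x-rK_k}\varphi_k\le\inf_D\varphi_k=0.$$

By Lemma 3(a) again, we can choose $v_k\in K_k$ with

$$d_C(x-rv_k)\to0.\tag{10}$$

We claim that $\{v_k\}$ is totally bounded for $|\cdot|_V$. Given $\gamma>0$, some set $\sigma(Q_{\varepsilon_j})$ is covered by finitely many $|\cdot|_V$-balls of radius $\gamma$. Otherwise one could choose $\zeta_j\in Q_{\varepsilon_j}$ inductively with the vectors $\sigma(\zeta_j)$ mutually $\gamma$-separated, against (3). The set $K_j$ then lies within $\gamma$ of the convex hull of the centers, which is compact. Since $v_k\in K_j$ for all $k\ge j$, the claim follows.

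Pass to a subsequence which is $|\cdot|_V$-Cauchy and converges weakly to some $v\in B$. Then $|v_k-v|_V\to0$. Apply Lemma 2 to $\varphi_1$ and two singletons. With Lemma 3 and (10), this gives

$$\varphi_1(x-rv)\le\varphi_1(x-rv_k)+2r|v_k-v|_V\to0.$$

By Lemma 3(a), $x-rv\in C$. This point is nearest to $x$. ∎

Call a window *barren* if $\Gamma\ne\emptyset$ and there is no pair $(x,\zeta)\in\Gamma$ for which $x$ has a nearest point in $C$. Let $\mathcal H^m$ denote $m$-dimensional Hausdorff outer measure, with $\mathcal H^0$ the counting measure.

We need the null case of Eilenberg's inequality (cf. [18, 2.10.25]). For $m\ge1$ and a Lipschitz function $\chi:Q\to\mathbb R$,

$$\mathcal H^m(Q)=0\quad\Longrightarrow\quad\mathcal H^{m-1}(\chi^{-1}(t))=0\text{ for almost every }t.\tag{11}$$

This holds in any metric space. Indeed, for each $i$ cover $Q$ by subsets $A_{ij}$ with $\sum_j(\operatorname{diam}A_{ij})^m<2^{-i}$. With the convention $0^0=1$, the functions

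$$\sum_j(\operatorname{diam}A_{ij})^{m-1}\,\mathbf 1_{\operatorname{cl}\chi(A_{ij})}$$

have integrals $O(2^{-i})$. They therefore tend to zero almost everywhere, which gives (11).

PROPOSITION 2. *For every barren window, $\mathcal H^m(Q)>0$ for all integers $m\ge0$.*

PROOF. We use induction on $m$, for all barren windows at once. The case $m=0$ says that $Q\neq\emptyset$. Assume the assertion for $m-1$, let $(C,O,W)$ be barren, and fix $(x,\eta)\in\Gamma$. After shrinking $W$, we may suppose it lies within distance $1/2$ of $\eta$. Carry out the construction (6). We shall find an interval of hyperplane sections of $Q$, each containing the set of normals of another barren window.

*Step 1: a family of segments.* Choose a unit vector $w$ with $\langle\eta,w\rangle=1$, and put $b=x-rw$. This point minimizes $\eta$ on $D$. It is not in $C$, because $x$ has no nearest point. Hence

$$\tau=\varphi(b)/8\in(0,\kappa/8].$$

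For $t\in[\tau,2\tau]$, the point $b-tw$ lies in $U$, and $\varphi(b-tw)\ge4\tau$.

Let $M=2r+2\tau$. Choose $s\in(0,1)$ with $sM<\kappa$ and $2M\omega(2sM)\le\tau/2$, and put $\theta=s\tau/2$. Then $\theta<4\tau<\kappa$. Since $\inf_D\varphi=0$, we can fix $a\in D$ with $\varphi(a)<\theta$. For $t\in[\tau,2\tau]$, define

$$e_t=a-b+tw,\qquad I_t=[\,b-tw,\ a+se_t\,].$$

We have $\|e_t\|\le M$ and $\langle\eta,e_t\rangle\ge\tau$. The segment $I_t$ lies in $U$, has direction $e_t$, and contains $a$. Lemma 3(c) gives $\varphi(a+se_t)\ge\theta$. Thus

$$\varphi(a)<\theta,\qquad\varphi\ge\theta\text{ at both endpoints of }I_t.\tag{12}$$

*Step 2: a new window.* Fix $t$. The set $C_t=C-I_t$ is closed, since $I_t$ is compact. By (12), the infimum of $\psi(-q)$ over $q\in C_t\cap\rho B$ is less than $\theta$. By (8), its minimizing sequences eventually lie in $(\rho/2)B$. Hence (V) provides $q\in C_t$ and $\nu\in\hat N_{C_t}(q)$ with

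$$\|q\|<\rho,\qquad\psi(-q)<\theta,\qquad\|\nu-\eta\|\le2\varepsilon.$$

If $c$ is an endpoint of $I_t$, then $q+c\notin C$, for otherwise $\varphi(c)\le\psi(-q)<\theta$. Also $q+I_t\subset O$. So $q$ has an open neighborhood $O_t$ such that

$$O_t+I_t\subset O,\qquad(O_t+c)\cap C=\emptyset\text{ for both endpoints }c\text{ of }I_t.\tag{13}$$

Let $\Gamma_t$ and $Q_t$ be the sets associated with the window $(C_t,O_t,W)$. They are nonempty by (5).

*Step 3: the new window is barren.* Let $(x',\zeta)\in\Gamma_t$. We have

$$d_{C_t}(x')=\min_{c\in I_t}d_C(x'+c).\tag{14}$$

Let $c$ be any minimizer in (14), and take $R>d_{C_t}(x')$ with $x'+RB\subset O_t$. The ball $x'+c+RB$ meets $C$. By (13), it lies in $O$ and $c$ is not an endpoint of $I_t$.

The function $d_C(\cdot+c)$ majorizes $d_{C_t}$ and agrees with it at $x'$. Therefore $\zeta\in\hat\partial d_C(x'+c)$, and $(x'+c,\zeta)\in\Gamma$. For small $|\lambda|$ we have $c-\lambda e_t\in I_t$, so $d_{C_t}(x'+\lambda e_t)\le d_{C_t}(x')$. This forces $\langle\zeta,e_t\rangle=0$. Hence

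$$Q_t\subset\{\zeta\in Q:\langle\zeta,e_t\rangle=0\}.\tag{15}$$

Suppose $x'$ had a nearest point $z-c$ in $C_t$, with $z\in C$ and $c\in I_t$. Then $c$ would be a minimizer in (14), and $z$ would be nearest to $x'+c$ in $C$. This is impossible, as $(x'+c,\zeta)\in\Gamma$. So $(C_t,O_t,W)$ is barren.

*Step 4: conclusion.* On $Q$ we have $\langle\zeta,w\rangle\ge1/2$, so the function

$$\chi(\zeta)=\langle\zeta,b-a\rangle/\langle\zeta,w\rangle$$

is Lipschitz there. It does not depend on $t$, and (15) says that $Q_t\subset\chi^{-1}(t)$. By the induction hypothesis, $\mathcal H^{m-1}(\chi^{-1}(t))>0$ for every $t\in[\tau,2\tau]$. By (11), $\mathcal H^m(Q)>0$. ∎

PROOF OF THEOREM 2. Suppose the approximation fails. Then for all sufficiently small open neighborhoods $O$ of $z$ and $W$ of $\eta$, no point of $C\cap O$ has a proximal normal in $W$.

For the window $(C,O,W)$ we have $\Gamma\ne\emptyset$ by (5). If $(x,\zeta)\in\Gamma$ and $x$ had a nearest point, that point would lie in $O$, and $\zeta\in W$ would be a proximal normal there by Lemma 1(a). So the window is barren. By Proposition 1, $Q$ has no Kadec point.

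A nonempty relatively open subset of $Q$ has the form $Q\cap W'$ with $W'\subset W$ open. It is the set of normals of the barren window $(C,O,W')$, and so has infinite dimension by Proposition 2. Thus $Q$ is an obstruction contained in $W$. ∎

**5. Norms without obstructions.** Let $Z$ be the set of $\eta\in S^*$ for which some sequence $v_k\in B$ with $\langle\eta,v_k\rangle\to1$ has no norm convergent subsequence. The norm of a reflexive space is Kadec exactly when $Z=\emptyset$.

THEOREM 3. *A reflexive Banach space $X$ has no obstruction, and therefore satisfies the conclusions of Theorem 1, in each of the following cases:*

(a) *$Z$ has finite Hausdorff dimension;*

(b) *$S^*$ is a countable union of closed sets, each admitting a norm continuous norming selection;*

(c) *$X$ is a closed subspace of $X_1\times\dots\times X_m$ with the norm $\max_i\|x_i\|$, where each $X_i$ is reflexive and Kadec;*

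(d) *$X$ is a quotient of a reflexive space with no obstruction.*

PROOF. Let $Q\subset S^*$ be nonempty.

(a) Every $\eta\in Q\setminus Z$ is a Kadec point of $Q$. Indeed, for any norming selection, $\zeta_k\to\eta$ implies $\langle\eta,\sigma(\zeta_k)\rangle\to1$. So an obstruction would lie in $Z$, and would have finite dimension.

(b) By Baire's theorem, one of the closed sets contains a nonempty relatively open subset of $\operatorname{cl}Q$. That subset meets $Q$, and each point of the intersection is a Kadec point of $Q$.

(c) For $I\subset\{1,\dots,m\}$, let $F_I$ consist of the functionals in $S^*$ of the form

$$x\mapsto\sum_{i\in I}\langle\zeta_i,x_i\rangle,\qquad\sum_{i\in I}\|\zeta_i\|\le1.$$

These sets are closed by weak compactness. We have $F_\emptyset=\emptyset$, and $F_{\{1,\dots,m\}}=S^*$ by the Hahn–Banach theorem.

Choose $I$ minimal such that $F_I$ contains a nonempty relatively open subset $V$ of $Q$. The finitely many sets $F_J\cap V$ with $J\subsetneq I$ are closed and nowhere dense in $V$. So some $\eta\in V$ lies in none of them, and it has a representation with $\eta_i\neq0$ for all $i\in I$.

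If $v^k\in B$ and $\langle\eta,v^k\rangle\to1$, then $\langle\eta_i,v_i^k\rangle\to\|\eta_i\|$ for each $i\in I$. Since the $X_i$ are reflexive and Kadec, these components converge in norm along a subsequence. As $|v|_V\le\max_{i\in I}\|v_i\|$, that subsequence is $|\cdot|_V$-Cauchy. Thus $\eta$ is a Kadec point of $Q$.

(d) The dual of a quotient embeds isometrically in the dual of the original space. Composing a norming selection with the quotient map preserves (3). So an obstruction for the quotient would be one for the original space. ∎

Case (c) includes products of finitely many Hilbert spaces with the maximum norm. It also includes $L^q\cap L^{s}$ with the norm $\max\{\|u\|_q,\|u\|_s\}$, and $W^{1,q}$ with the norm $\max\{\|u\|_q,\|\nabla u\|_q\}$, for $1<q,s<\infty$.

Two classical non-Kadec renormings of $\ell_2$ are covered as well. Write $|\cdot|$ for the Euclidean norm and $B_2$ for its unit ball.

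James's norm $\max\{|x|,\beta\|x\|_\infty\}$, with $\beta>1$, falls under (a). A functional in $S^*$ has the form $\lambda\zeta_1+(1-\lambda)\zeta_2$, where $0\le\lambda\le1$, $|\zeta_1|\le1$ and $\|\zeta_2\|_1\le\beta$. If $\lambda>0$, its maximizing sequences converge. If $\lambda=0$, a norming vector has modulus $1/\beta$ on the support of $\zeta_2$, so this support has at most $\beta^2$ elements. Hence $\dim Z\le\beta^2$.

Bynum's norm $\max\{|x^+|,|x^-|\}$ falls under (b). Its dual norm is $|\zeta^+|+|\zeta^-|$. The norming selection $\zeta^+/|\zeta^+|-\zeta^-/|\zeta^-|$, with $0/0=0$, is continuous on each of the closed sets $\{\zeta^+=0\}$, $\{\zeta^-=0\}$ and $\{\min(|\zeta^+|,|\zeta^-|)\ge1/j\}$.

**6. The role of dimension.** We finish by testing Theorem 3(a) on a family of smooth norms. Let $V_1,V_2,\dots$ be finite-dimensional subspaces of $\ell_2$. Let $X$ be $\ell_2$ with the unit ball

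$$B=\Big\{b_0+\sum_{n\ge1}2^{-n}b_n:\ b_0\in B_2,\ b_n\in B_2\cap V_n^\perp\Big\}.\tag{16}$$

This set is convex, symmetric and weakly compact, and $B_2\subset B\subset2B_2$. The dual norm is $|y|+\sum2^{-n}\operatorname{dist}(y,V_n)$, with Euclidean distances. Its first term makes it uniformly convex, so $X$ is uniformly smooth.

THEOREM 4. *For the norm given by* (16), *$Z=S^*\cap\bigcup_nV_n$.*

(a) *If the dimensions of the $V_n$ are bounded, the conclusions of Theorem 1 hold, even when $Z$ is dense in $S^*$.*

(b) *If $V_1\subset V_2\subset\cdots$ and the dimensions are unbounded, formula* (2) *fails at every point for some Lipschitz function $p$.*

Thus in Theorem 3(a) it is not enough for $Z$ to be a countable union of finite-dimensional compact sets.

PROOF. A sequence in (16) is maximizing for $y$ exactly when each of its components is. If $y$ lies in no $V_n$, each component then converges in norm, and so does the sum. If $y\in V_n$, the $n$th component may run through an orthonormal sequence while the others stay fixed. This identifies $Z$, and (a) follows from Theorem 3(a).

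For (b), choose $n_1<n_2<\cdots$ and Euclidean unit vectors $e_j\in V_{n_j}$ with $e_j\perp V_{n_{j-1}}$ for $j>1$. Put $c_j=2^{-n_j}$, $u_j=\langle u,e_j\rangle$ and $u_\infty=0$. Let $A$ range over the sets of positive integers containing 1. For $i\in A$, let $i'$ be the next element of $A$, or $\infty$ if there is none. Define

$$f_A(u)=\sum_{i\in A}2^{-i}\big[1+(c_i/i-u_{i'})^+\big],\qquad p(u)=u_1+\min_Af_A(u).$$

Since $u_j\to0$, the value $f_A(u)$ is continuous in $A$ for the compact product topology, so the minimum is attained. The $f_A$ have a common Lipschitz constant and do not depend on $u_1$. Hence $p$ is Lipschitz, and $p(u-te_1)=p(u)-t$.

We claim that $p$ has no minimizer on any ball $x+rB$ with $r>0$. Let $u=x+r(b_0+\sum2^{-n}b_n)$ be a point of the ball, and let $A$ attain the minimum at $u$. If $A$ is finite, let $i$ be its last element. Otherwise take $i\in A$ with $1/i\le r$. For $j>i$, put

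$$u^j=u+rc_i(e_j-b_{n_i})\in x+rB,\qquad A_j=(A\cap[1,i])\cup\{j\}.$$

The coordinates $1,\dots,i$ of $u^j$ are those of $u$, and $u^j_j\to rc_i$. So the terms of index less than $i$ agree in $f_{A_j}(u^j)$ and $f_A(u)$. The sum of the remaining terms of $f_{A_j}(u^j)$ tends to

$$2^{-i}\big[1+c_i(1/i-r)^+\big].$$

The corresponding sum for $f_A(u)$ equals $2^{-i}[1+c_i/i]$ if $A$ is finite, and exceeds $2^{-i}$ if $A$ is infinite. In both cases it is larger than this limit. Hence $p(u^j)<p(u)$ for large $j$, proving the claim.

Suppose now that $(u,p(u))$ is nearest in the epigraph to an outside point $(x,\beta)$. If $u\ne x$, the claim gives $u'$ with $\|u'-x\|\le\|u-x\|$ and $p(u')<p(u)$. Then $(u',p(u))$ is a nearest point interior to the epigraph, which is impossible. If $u=x$, then $\beta<p(u)$, and $(u-te_1,p(u)-t)$ is a nearer point for small $t>0$.

So $p$ has no proximal subgradient, and $Y=\emptyset$ at every $\bar u$. But $\partial p(\bar u)\ne\emptyset$, because $p$ is Lipschitz. ∎
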